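\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathsf{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\osc}{osc}

\title{\textbf{Policy Choice in Time Series under the Lucas Critique}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a state-contingent policy rule can be learned from a single time series when the public anticipates the rule. The economy may be nonlinear and time-varying, and the planner may run any sequence of announced experiments. For every policy class of finite VC dimension $v$, the minimax regret is $T^{-1/(2+q)}$, up to an error in the exponent that vanishes as the economy becomes smoother. Here $q\in[0,v-1]$ is a discrepancy exponent of the class. Empirical welfare maximization with suitable weights attains this rate. Quadrant rules and decision trees have $q=0$ and can be learned at nearly the parametric rate. Linear eligibility rules in $d$ covariates have $q=d-1$, and no experiment improves on $T^{-1/(d+1)}$. For these classes we find the exact exponent at every degree of smoothness.
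\end{abstract}

\section{Introduction}

A government that selects a policy rule from historical evidence faces the objection of Lucas (1976). Households and firms act on the policy they expect, so the relation between treatments and outcomes changes when the rule changes. Statistical treatment choice (Manski, 2004) usually sets this objection aside, and its main conclusion is then simple. For a policy class of VC dimension $v$ and a random sample of size $T$, empirical welfare maximization has regret of order $\sqrt{v/T}$, which is optimal (Kitagawa and Tetenov, 2018).

Kitagawa, Wang and Xu (2022) carry this approach to a single time series, under the name T-EWM. Their potential outcomes do not depend on future treatment. To accommodate the Lucas critique, their Section 4.2 proposes to regard the regime itself as the treatment, and leaves open a characterization of when an optimal regime can be learned. This paper provides one for regimes that are state-contingent treatment rules.

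Anticipation creates three difficulties. First, today's outcome depends on what the rule would do in every state that could occur tomorrow. Reweighting realized treatments cannot undo this dependence. Second, a rule has to be announced before its effect appears, and one economy can live under only one announcement at a time. Third, the response may be nonlinear, so that evidence obtained under one regime is informative only about nearby regimes. The obvious remedy is to try each rule in an $\varepsilon$-net of the class. It gives regret of about $T^{-1/(v+2)}$.

We show that the best rate is determined by a different measure of complexity. Approximate every rule, to accuracy $\varepsilon$, by a linear function of a common unit-length feature vector. If the coefficients must have squared length about $\varepsilon^{-q}$, we call $q$ the \emph{discrepancy exponent} of the class. Our main result, Theorem \ref{thm:main}, states that the optimal regret exponent in smooth nonlinear economies is $1/(2+q)$ for every VC class. The lower bound covers all adaptive experiments, and it holds even if the economy is linear and looks only one period ahead. The upper bound is attained by announcing random rules from outside the class and maximizing a weighted average of outcomes.

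Table \ref{tab} gives the consequences for the classes used in applications. They all have the same rate without anticipation. With anticipation, the quadrant rules and trees used by Kitagawa, Wang and Xu (2022) retain almost that rate if the economy is smooth. Linear eligibility rules suffer a curse of dimensionality however smooth the economy is.

\begin{table}[h]
\centering\small
\caption{Minimax regret, up to logarithmic factors}\label{tab}
\begin{tabular}{lccc}
\toprule
 & No anticipation & Linear response & Smoothness $\alpha\ge1$\\
\midrule
Quadrants, trees ($m$ thresholds) & $T^{-1/2}$ & $T^{-1/2}$ & $T^{-1/(2+m/\alpha)}$\\
Linear rules ($d$ covariates) & $T^{-1/2}$ & $T^{-1/(d+1)}$ & $T^{-1/\max\{d+1,\,2+d/\alpha\}}$\\
\bottomrule
\end{tabular}
\end{table}

In macroeconomics, McKay and Wolf (2023) and Barnichon and Mesters (2023) show that impulse responses to policy news are sufficient statistics for policy evaluation in linearized economies. Kitagawa and Martinalli (2026) and Montiel Olea, Plagborg-M{\o}ller and Wolf (2026) study the resulting statistical decision problems. In that framework only the expected path of the instrument matters. We allow the public to care about the states in which treatment occurs, and to respond nonlinearly. Work on strategic agents and performative prediction uses local experiments across many units (Wager and Xu, 2021; Munro, 2025), or searches among the candidate rules under Lipschitz conditions (Jagadeesan, Zrnic and Mendler-D\"unner, 2022). We observe one aggregate outcome per period, and we show that searching among the candidates can be polynomially suboptimal.

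The closest mathematical work concerns privacy. Edmonds, Nikolov and Ullman (2020) characterize non-interactive locally private estimation by an approximate factorization norm. Our Theorem \ref{thm:lin} on linear economies is an analogue of their result, with a lower bound that also covers adaptive designs. The exponents for boxes and halfspaces come from geometric discrepancy (Beck and Chen, 1987; Matou\v{s}ek, 1995; Matou\v{s}ek, Nikolov and Talwar, 2020), and Muthukrishnan and Nikolov (2012) use the halfspace exponent in private counting. To our knowledge, the role of these quantities in the Lucas critique and the results for nonlinear economies are new.

Section \ref{sec:model} presents the model and an illustrative example. Section \ref{sec:general} contains the main theorems. Section \ref{sec:ext} studies restricted experiments, including those that satisfy strict overlap. Section \ref{sec:app} derives Table \ref{tab}. Proofs are collected in the Appendix.

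\section{Model and illustrative example}\label{sec:model}

\subsection{Notation, timing, and welfare}

In periods $t=0,\dots,T-1$ the planner observes a state $X_t\in\mathcal X$, a treatment $W_t\in\{0,1\}$, and an outcome $Y_t\in[-1,1]$. Fix a probability measure $\mu$ on $\mathcal X$. We write $\mu(h)=\int h\,d\mu$ and $\|h\|=\mu(|h|)$, and use $|a|$ and $a\cdot b$ for the Euclidean norm and inner product.

A \emph{rule} is a measurable map $e:\mathcal X\to[0,1]$, and $\mathcal E$ is the set of rules. If $e_t$ is in force, $W_t=1$ with probability $e_t(X_t)$. Rules are announced in advance: $e_{t+1}$ must be public by the start of period $t$, and announcements are binding. A \emph{design} selects the announcements as functions of past data and of random draws. An \emph{economy} specifies the distribution of the data under every design. It also specifies welfare functions $\W_t:\mathcal E\to\mathbb R$, where $\W_t(e)$ is the mean of $Y_t$ when $e$ is, and is known to be, the permanent regime.

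At date $T$ the planner chooses $\hat g$ from a class $\G$ of $\{0,1\}$-valued rules. Throughout, $\G$ has finite VC dimension $v$ and contains the never-treat rule $0$ and some rule with $\|g\|>0$. By Haussler (1995), under any probability measure $\G$ has an $L_1$ $\varepsilon$-net with at most $C_v\varepsilon^{-v}$ elements, for $0<\varepsilon\le1$. Let $g^*$ maximize $\W_T$ over the $L_1(\mu)$-closure of $\G$, which is compact. The regret is $\W_T(g^*)-\W_T(\hat g)$.

We impose three assumptions, with a common constant $L\ge1$.

\begin{assumption}[Fading dependence]\label{a:fade}
Under any design, if $e$ is announced at the start of period $s$ for periods $s+1,\dots,s+2H$, with $H\ge1$, then
\[
|\E[Y_{s+H}\mid\mathcal H_s]-\W_{s+H}(e)|\le L\exp(-H/L).
\]
Here $\mathcal H_s$ is the history, including the planner's draws, up to and including the announcement.
\end{assumption}

For $\alpha\ge1$ put $k=\lceil\alpha\rceil-1$. Let $\F_\alpha$ consist of the functions $F$ on $\mathcal E$ that extend to $k$ times continuously Fr\'echet differentiable functions on an $L_1(\mu)$-neighborhood of $\mathcal E$ and satisfy, for $e,e'\in\mathcal E$,
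\[
\|D^lF(e)\|_{op}\le L\quad(0\le l\le k),\qquad
\|D^kF(e)-D^kF(e')\|_{op}\le L\|e-e'\|^{\alpha-k}.
\]
Let $\F_\lin$ consist of the functions $F(e)=F(0)+\mu(\phi e)$ with $|\phi|\le L$ and $|F|\le L$. It is contained in every $\F_\alpha$.

\begin{assumption}[Smooth response]\label{a:smooth}
Every $\W_t$ belongs to $\F$, where $\F=\F_\alpha$ or $\F=\F_\lin$.
\end{assumption}

\begin{assumption}[Invariance of the welfare ordering]\label{a:inv}
For all $t<T$ and $g\in\G$, $\W_T(g^*)-\W_T(g)\le L[\W_t(g^*)-\W_t(g)]$.
\end{assumption}

Assumption \ref{a:fade} allows carryover and anticipation of infinite order. Assumption \ref{a:smooth} concerns smoothness in treatment probabilities and imposes none in the state. Assumption \ref{a:inv} is a period-by-period form of a condition of Kitagawa, Wang and Xu (2022), and we use only its average over the sampled dates. Let $\R_T(\alpha)$ and $\R_T(\lin)$ denote the minimax expected regret. The infimum is over designs and decisions, and the supremum is over economies satisfying the three assumptions.

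\begin{exmp}\label{ex:re}
Given the history, $X_{t+1}$ has $\mu$-density $p(\cdot\mid X_t,W_t)$ with $1/B\le p\le B$. A bounded vector $Z_t$ of private variables, which the planner does not observe, solves
\[
Z_t=f(X_t,W_t,\E_tZ_{t+1}),
\]
where $\E_t$ is the public's rational expectation. The conditional mean of $Y_t$ is $u_t(X_t,W_t,Z_t)$. The functions $f$ and $u_t$, and each of their derivatives in the last argument, are uniformly bounded. In that argument $f$ is Lipschitz with constant $\beta<1$. The planner knows neither these functions nor the dimension of $Z_t$. This is a nonlinear counterpart of the forward-looking New Keynesian model.
\end{exmp}

\begin{prop}\label{prop:re}
For every $\alpha\ge1$, Example \ref{ex:re} satisfies Assumptions \ref{a:fade} and \ref{a:smooth} with some $L$.
\end{prop}

The proof is in Appendix \ref{app:re}.

\subsection{An illustrative model with a discrete state}\label{sec:toy}

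In the \emph{one-step economy with response $F$}, the states are i.i.d.\ with law $\mu$, and $Y_t\in\{-1,1\}$ has mean $F(e_{t+1})$ given the past and $(X_t,W_t)$. Then $\W_t=F$, and Assumptions \ref{a:fade} and \ref{a:inv} hold. For example, suppose that current investment responds to an expected state-contingent subsidy:
\[
F(e_{t+1})=\E_t[\phi(X_{t+1})W_{t+1}]=\mu(\phi e_{t+1}).
\]
Given the announcements, realized treatments have no effect. The inverse propensity weighted criterion therefore has the same mean for all policies, although their welfare differs. Information comes only from changes in the announcement.

Suppose first that $\mathcal X=\{1,\dots,M\}$ and that each candidate treats in one state. Announce $e(x)=1/2+s_x/4$ with fresh independent signs $s_x$. Then $4s_xY_t$ is unbiased for $\phi(x)\mu(\{x\})$. Each period is informative about all the candidates, as in the weighing designs of Hotelling (1944), and the regret is $O(\sqrt{\log M/T})$.

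Suppose instead that $X_t$ is uniform on $\{0,1\}^M$ and that the candidates are $g_j(x)=x_j$. For $\phi_j(x)=c(2x_j-1)$, Bessel's inequality gives $\sum_j\mu(\phi_je)^2\le c^2$ for every rule $e$. No announcement is informative about many of the $\phi_j$ at once. Lemma \ref{lem:lower} below, with $j$ uniform and $c^2=\min\{1/4,M/(8T)\}$, shows that the regret is at least $c/8$. Learning now takes order $M$ periods, whereas order $\log M$ would suffice without anticipation.

\subsection{Bounding the welfare regret}

Write $\osc F=\sup_\G F-\inf_\G F$. All our lower bounds use the following form of Le Cam's method.

\begin{lemma}\label{lem:lower}
Suppose that announcements must lie in $\mathcal A\subset\mathcal E$. Let $F$ be a random element of $\F$ with $|F|\le1/2$ and $\osc F\ge\varepsilon$ almost surely, and with $\sup_{e\in\mathcal A}\E F(e)^2\le1/(8T)$. Then every design and decision has worst-case expected regret at least $\varepsilon/4$ over one-step economies with response in $\F$.
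\end{lemma}

For upper bounds we hold each announcement fixed over a spell, as in switchback experiments (Bojinov, Simchi-Levi and Zhao, 2023). Set $H=\lceil L\log T\rceil$ and $n=\lfloor T/(2H)\rfloor$, with $T$ large enough that $n\ge1$. At date $s_i=2H(i-1)$, take a fresh i.i.d.\ draw $\omega_i$ and announce a rule $e(\omega_i)$ for the next $2H$ periods. Put $t_i=s_i+H$. Given a finite set $\N\subset\G$ and weights $K_g(\omega)$, \emph{T-EWM with announcement weights} is
\begin{equation}\label{eq:ewm}
\hat g\in\arg\max_{g\in\N}\widehat\W(g),\qquad
\widehat\W(g)=\frac1n\sum_{i=1}^nK_g(\omega_i)Y_{t_i}.
\end{equation}

\begin{lemma}\label{lem:upper}
Let $\N$ be an $\eta$-net of $\G$ and let $\rho=2+\log(T|\N|)$. Suppose that for all $g\in\N$ and $F\in\F$,
\[
|\E[K_gF(e)]-F(g)-c_F|\le\delta,\qquad \E K_g^2\le V,\qquad(\E|K_g|^\rho)^{1/\rho}\le U,
\]
where $c_F$ does not depend on $g$. Under Assumptions \ref{a:fade} to \ref{a:inv}, the expected regret of \eqref{eq:ewm} is at most $C_L(\eta+\delta+\sqrt{\rho V/n}+\rho U/n)$.
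\end{lemma}

Both lemmas are proved in Appendix \ref{app:tools}.

\section{General policy classes}\label{sec:general}

\subsection{Setting}

A \emph{feature map} is a measurable map $b$ from $\mathcal X$ to the unit sphere of a Euclidean space that takes finitely many values.

\begin{definition}
Let $\gamma(\varepsilon)$ be the infimum of $\sup_g|a_g|$ over feature maps $b$ and vectors $(a_g)_{g\in\G}$ such that $\|g-a_g\cdot b\|\le\varepsilon$ for all $g\in\G$. Define
\[
\Gamma_T=\inf_{\varepsilon>0}\Big\{\varepsilon+\frac{\gamma(\varepsilon)}{\sqrt T}\Big\},\qquad
q=\limsup_{\varepsilon\to0}\frac{\log\gamma(\varepsilon)^2}{\log(1/\varepsilon)}.
\]
We call $q$ the \emph{discrepancy exponent} of $(\G,\mu)$.
\end{definition}

For finitely many rules, requiring $g=a_g\cdot b$ exactly gives the factorization norm $\gamma_2$ of the matrix $(g(x))_{g,x}$. This norm equals the hereditary discrepancy up to logarithmic factors (Matou\v{s}ek, Nikolov and Talwar, 2020), which explains the name. Clearly $\gamma(\varepsilon)$ is at most the $\gamma_2$ norm of an $\varepsilon$-net. Also $\|g\|\le\varepsilon+\gamma(\varepsilon)$ for each $g\in\G$, so $q\ge0$ and $\Gamma_T\ge\sup_\G\|g\|/\sqrt T$.

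Constants $c,C$, and those implicit in $\lesssim$, may change from line to line. Unless stated otherwise they may depend on $\G$, $\mu$, $L$ and $\alpha$. They never depend on $T$.

\begin{lemma}\label{lem:gamma}
Consider any $M\ge2$ rules from $\G$.

(i) If $\G$ is a finite union of classes of VC dimension at most $m$, then $\gamma_2^2\lesssim M^{1-1/m}$ for $m\ge2$, and $\gamma_2\lesssim\log M$ for $m=1$. In particular, $q\le v-1$.

(ii) If $\G$ consists of decision trees on $\mathbb R^d$ with at most $m$ axis-aligned splits, then $\gamma_2\lesssim(\log M)^m$. In particular, $q=0$.
\end{lemma}

Bounds of this type are familiar in discrepancy theory. Appendix \ref{app:gamma} gives short proofs.

\subsection{Linear economies}

\begin{theorem}\label{thm:lin}
Fix $\kappa\in(0,1/2)$. There is a constant $C$, depending only on $v$, $L$ and $\kappa$, such that for all $T\ge2$,
\[
\Gamma_T/46\le\R_T(\lin)\le C(\Gamma_T\log T+1/T).
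\]
The upper bound is attained by \eqref{eq:ewm} with a design that satisfies strict overlap, $\kappa\le e_t\le1-\kappa$.
\end{theorem}

The proof is in Appendix \ref{app:lin}. The design draws a standard normal vector $G$ and uses
\begin{equation}\label{eq:sign}
e(x)=\tfrac12+(\tfrac12-\kappa)\operatorname{sign}(b(x)\cdot G),\qquad
K_g=\frac{\sqrt{\pi/2}}{1/2-\kappa}\,a_g\cdot G.
\end{equation}
Thus the planner randomizes the propensity score itself and makes the draw public. The weights depend on that draw and ignore the realized treatment.

\subsection{Nonlinear economies}

In a nonlinear economy, \eqref{eq:sign} measures an average slope far from the candidate rules. We therefore estimate derivatives of welfare at selected rules. Let $\Phi$ be the standard normal distribution function.

A \emph{probe} of order $1\le l\le k$ is specified by a base rule $\bar g$, a set $A\subset\mathcal X$, an amplitude $\tau\in(0,1]$, and feature maps $b_1,\dots,b_l$. It draws independent standard normal vectors $G_1,\dots,G_l$ and an index $r$ uniform on $\{1,\dots,k+1\}$. With $\tau_r=\tau r/(k+1)$, it announces
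\[
e=\bar g+\tau_r\xi,\qquad \xi(x)=\mathbf 1_A(x)\,\frac1l\sum_{s=1}^l\big[\Phi(b_s(x)\cdot G_s)-\bar g(x)\big].
\]
This is a convex combination of rules, so it is a rule. For vectors $a_1,\dots,a_l$, define the weight
\[
K=(k+1)(-1)^{r-1}\binom{k+1}{r}\Big(\frac{2\sqrt\pi\,l}{\tau_r}\Big)^l\prod_{s=1}^l(a_s\cdot G_s).
\]
A probe of order zero announces $\bar g$ and has $K=1$.

\begin{lemma}\label{lem:probe}
Let $h_s=\mathbf 1_A\,(a_s\cdot b_s)$. For every $F\in\F_\alpha$,
\[
\big|\E[KF(e)]-D^lF(\bar g)[h_1,\dots,h_l]\big|\lesssim(\tau\mu(A))^{\alpha-l}\prod_{s=1}^l\|h_s\|.
\]
\end{lemma}

The announcement does not depend on the vectors $a_s$, so one probe serves many policies. The variance of $K$ depends on their Euclidean lengths, but the bias depends only on the $L_1$ norms of the $h_s$. These two properties lead to the main result.

\begin{theorem}\label{thm:main}
Let $\G$ have VC dimension $v$ and discrepancy exponent $q$.

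(i) For every $\alpha\ge4$, T-EWM with announcement weights gives
\[
\R_T(\alpha)\lesssim T^{-1/(2+q+(2v+4)/\sqrt\alpha)}.
\]

(ii) For every $\alpha\ge1$ and $\eta>0$, $\R_T(\alpha)\ge\R_T(\lin)\ge T^{-1/(2+q)-\eta}$ for infinitely many $T$.

\noindent Consequently,
\[
\lim_{\alpha\to\infty}\ \liminf_{T\to\infty}\frac{\log(1/\R_T(\alpha))}{\log T}=\frac1{2+q}.
\]
\end{theorem}

Lemma \ref{lem:probe} and Theorem \ref{thm:main} are proved in Appendices \ref{app:probe} and \ref{app:main}.

\begin{rem}
One might expect a derivative of order $l$ to cost the $l$-th power of the variance of a first derivative. To avoid this, we split each policy into increments of size $2^{-j}$, each of which contributes a variance factor of about $2^{qj}$. A product of increments matters at accuracy $2^{-J}$ only if $j_1+\dots+j_l\le J$. Its variance factor is then at most about $2^{qJ}$, as in the linear case. This truncation is the hyperbolic cross of Smolyak (1963). Cancelling Taylor terms by randomizing the amplitude follows Polyak and Tsybakov (1990).
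\end{rem}

\subsection{Regret bound at a given smoothness}

For parametric classes, a probe can be confined to the states on which nearby rules disagree. This gives a sharper dependence on $\alpha$.

\begin{assumption}[Policy class]\label{a:class}
$\G$ is a finite union of families $\{g_\theta:\theta\in[0,1]^m\}$. For some $p\in[0,1]$, each family satisfies:

(i) the rules indexed by any cube of side $\delta$ agree outside a set of $\mu$-measure at most $C\delta$;

(ii) any $M\ge2$ of its rules have $\gamma_2^2\le CM^p(\log M)^C$.
\end{assumption}

\begin{theorem}\label{thm:finite}
Let $\alpha\ge1$. Under Assumption \ref{a:class}, T-EWM with announcement weights gives
\[
\R_T(\alpha)\lesssim(\log T)^C\,T^{-1/(2+m\max\{p,1/\alpha\})}.
\]
If $\G$ contains at least $c\delta^{-m}$ rules at mutual distance at least $\delta$ for all small $\delta$, then
\[
\R_T(\alpha)\gtrsim\max\{\Gamma_T,\ T^{-1/(2+m/\alpha)}\}.
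\]
\end{theorem}

The proof is in Appendix \ref{app:finite}. The design uses a parameter grid, disagreement sets and exact factorizations, none of which requires knowledge of $\mu$.

\section{Extensions and Discussion}\label{sec:ext}

\subsection{Restricted experiments}

Our lower bounds apply in particular to observational data. The upper bounds use many different rules, rules outside $\G$, and, in nonlinear economies, rules that are close to deterministic. None of these features can be dropped.

\begin{prop}\label{prop:restrict}
(i) Suppose that all announcements lie in a fixed finite set whose linear span in $L_1(\mu)$ does not contain $\G$. Then the minimax regret over linear economies is bounded away from zero.

(ii) Suppose that all announcements satisfy $\kappa\le e_t\le1-\kappa$ for a fixed $\kappa>0$. Then, for every $\alpha$, the minimax regret over $\F_\alpha$ is bounded away from zero.

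(iii) Let $\G$ be the quadrant rules and let $\mu$ be uniform on $[0,1]^d$. If all announcements lie in $\G$, the minimax regret over linear economies is at least $cT^{-1/3}$.
\end{prop}

The proof is in Appendix \ref{app:restrict}. Part (i) applies to a sample with finitely many historical regimes, the case considered in Section 4.2 of Kitagawa, Wang and Xu (2022). Part (ii) shows that strict overlap, which ordinarily ensures identification, can prevent it. Under overlap the public never expects a deterministic rule, and it may act differently when it does. By Theorem \ref{thm:lin}, this problem does not arise in linear economies.

\subsection{Connections to other learning problems}

In a linear one-step economy, an announcement asks the public to compute an expectation, which the planner then sees with noise. This is close to a statistical query (Kearns, 1998), and the use of Bessel's inequality in Section \ref{sec:toy} follows Blum et al.\ (1994). In learning theory, such arguments limit a family of algorithms. Here they limit every procedure, because the planner never sees the state-by-state payoffs that the public averages. Our lower bounds need not hold if those payoffs are observed.

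Measuring some directions in order to choose among others is also the problem of transductive linear bandits (Fiez et al., 2019). In our setting the dimension is infinite and the response can be nonlinear.

\section{Application to quadrant, tree, and linear rules}\label{sec:app}

A quadrant rule treats when each of $d$ covariates lies on a prescribed side of a threshold. It is a tree with $d$ splits. A linear eligibility rule treats when $\beta_0+\beta\cdot x\ge0$. We write $\R_T\approx T^{-a}$ if $T^{-a}\lesssim\R_T\lesssim(\log T)^CT^{-a}$.

\begin{theorem}\label{thm:app}
Let $\mu$ be uniform on $[0,1]^d$ and let $\alpha\ge1$.

(i) For trees with at most $m\ge1$ splits, and for quadrant rules with $m=d$,
\[
\R_T(\lin)\approx T^{-1/2},\qquad\R_T(\alpha)\approx T^{-1/(2+m/\alpha)}.
\]

(ii) For linear eligibility rules with $d\ge2$, we have $q=d-1$ and
\[
\R_T(\lin)\approx T^{-1/(d+1)},\qquad\R_T(\alpha)\approx T^{-1/\max\{d+1,\,2+d/\alpha\}}.
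\]
The same holds for the subclass with $\beta_d=1$, which has VC dimension $d$.
\end{theorem}

The proof is in Appendix \ref{app:app}. Part (ii) shows that the bound $q\le v-1$ is attained. The worst rate over classes of VC dimension $v$ in linear economies is therefore $T^{-1/(v+1)}$, up to logarithms.

The exponent in part (i) is the usual one for a function of $m$ variables with $\alpha$ derivatives. Yet welfare need not be differentiable in the thresholds. Even in a linear economy with $d=1$, $\theta\mapsto\int_0^\theta\phi$ is an arbitrary Lipschitz function. Announcing rules outside the class lets the planner use smoothness in probabilities in place of smoothness in thresholds. In Example \ref{ex:re}, under Assumption \ref{a:inv}, the best quadrant rule can be learned with regret $O(T^{-1/2+\eta})$ for every $\eta>0$.

\section{Conclusion}

When the public anticipates policy, an optimal rule can still be learned without a structural model, but the discrepancy exponent replaces the VC dimension in determining the rate. This gives a statistical reason to prefer thresholds and trees to linear scores. Our upper bounds require credible announced experiments, and they do not count the welfare lost while experimenting. We have not determined the logarithmic factors, or the exact exponent for an arbitrary VC class at a fixed finite smoothness.

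\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barnichon, R. and G. Mesters (2023). A sufficient statistics approach for macro policy. \emph{American Economic Review} 113.

Beck, J. and W. Chen (1987). \emph{Irregularities of Distribution}. Cambridge University Press.

Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}.

Bojinov, I., D. Simchi-Levi and J. Zhao (2023). Design and analysis of switchback experiments. \emph{Management Science} 69.

Edmonds, A., A. Nikolov and J. Ullman (2020). The power of factorization mechanisms in local and central differential privacy. \emph{STOC}.

Fiez, T., L. Jain, K. Jamieson and L. Ratliff (2019). Sequential experimental design for transductive linear bandits. \emph{NeurIPS}.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A} 69.

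Hotelling, H. (1944). Some improvements in weighing and other experimental techniques. \emph{Annals of Mathematical Statistics} 15.

Jagadeesan, M., T. Zrnic and C. Mendler-D\"unner (2022). Regret minimization with performative feedback. \emph{ICML}.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM} 45.

Kitagawa, T. and S. Martinalli (2026). Evidence-based policy choice in macroeconomics. arXiv:2610.27405.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86.

Kitagawa, T., W. Wang and M. Xu (2022). Policy choice in time series by empirical welfare maximization. arXiv:2205.03970.

Lee, T., A. Shraibman and R. \v{S}palek (2008). A direct product theorem for discrepancy. \emph{IEEE Conference on Computational Complexity}.

Lucas, R. (1976). Econometric policy evaluation: A critique. \emph{Carnegie-Rochester Conference Series on Public Policy} 1.

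Manski, C. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica} 72.

Matou\v{s}ek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete and Computational Geometry} 13.

Matou\v{s}ek, J., A. Nikolov and K. Talwar (2020). Factorization norms and hereditary discrepancy. \emph{International Mathematics Research Notices}.

McKay, A. and C. Wolf (2023). What can time-series regressions tell us about policy counterfactuals? \emph{Econometrica} 91.

Montiel Olea, J. L., M. Plagborg-M{\o}ller and C. Wolf (2026). Optimal policy with noisy sufficient statistics. arXiv:2610.40582.

Munro, E. (2025). Treatment allocation with strategic agents. \emph{Management Science} 71.

Muthukrishnan, S. and A. Nikolov (2012). Optimal private halfspace counting via discrepancy. \emph{STOC}.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability} 22.

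Polyak, B. and A. Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Problems of Information Transmission} 26.

Smolyak, S. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Mathematics Doklady} 4.

Wager, S. and K. Xu (2021). Experimenting in equilibrium. \emph{Management Science} 67.

Wenocur, R. and R. Dudley (1981). Some special Vapnik--Chervonenkis classes. \emph{Discrete Mathematics} 33.

\endgroup

\appendix
\numberwithin{equation}{section}
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:re}}\label{app:re}

Write $e(1|x)=e(x)$ and $e(0|x)=1-e(x)$. Under the permanent rule $e$, $\E_tZ_{t+1}=z_e(X_t,W_t)$, where $z_e$ is the fixed point of
\[
\Psi(e,z)(x,w)=\int\sum_{w'}e(w'|x')f(x',w',z(x',w'))\,p(x'|x,w)\,d\mu(x').
\]
Give $z$ the supremum norm. Since $p\le B$, the map $\Psi$ is infinitely differentiable in $(e,z)$, with $e\in L_1(\mu)$, and each derivative is bounded on bounded sets. Moreover, $\|D_z\Psi\|_{op}\le\beta(1+2B\operatorname{dist}(e,\mathcal E))$. By the contraction and implicit function theorems, $e\mapsto z_e$ is smooth on a neighborhood of $\mathcal E$, with each derivative bounded on $\mathcal E$.

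Let $P_e\psi(x')=\int\psi(x)\sum_we(w|x)p(x'|x,w)\,d\mu(x)$. The map $e\mapsto P_e$ is continuous and affine from $L_1$ to operators on $L_\infty$, and $P_e$ preserves integrals. For $e\in\mathcal E$ and $\mu(\psi)=0$, the bounds on $p$ give $\|P_e^j\psi\|_\infty\le B(1-1/B)^{j-1}\|\psi\|$ for $j\ge1$. Thus $I-P_e$ has a uniformly bounded inverse on mean-zero functions. The invariant density $\psi_e=1+(I-P_e)^{-1}(P_e1-1)$ is therefore smooth in the same sense. So is
\[
\W_t(e)=\int\psi_e(x)\sum_we(w|x)\,u_t\big(x,w,f(x,w,z_e(x,w))\big)\,d\mu(x).
\]
This proves Assumption \ref{a:smooth}.

Now suppose that $e$ is announced for $s+1,\dots,s+2H$. Let $\Delta_t$ be the essential supremum of $|Z_t-f(X_t,W_t,z_e(X_t,W_t))|$. For $s\le t<s+2H$ we have $\Delta_t\le\beta\Delta_{t+1}$, so $\Delta_{s+H}\lesssim\beta^H$. The conditional law of $X_{s+H}$ is within $(1-1/B)^{H-1}$ of the invariant law in total variation. Together these give Assumption \ref{a:fade}. \qed

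\subsection{Proofs of Lemmas \ref{lem:lower} and \ref{lem:upper}}\label{app:tools}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Fix a design and a decision. Let $P_F$ be the joint law of the data and the planner's draws in the one-step economy with response $F$. Only the conditional law of $Y_t$ depends on $F$, so the chain rule gives
\[
\mathrm{KL}(P_0\|P_{\pm F})=-\tfrac12\sum_{t<T}\E_{P_0}\log(1-F(e_{t+1})^2)\le\tfrac23\sum_{t<T}\E_{P_0}F(e_{t+1})^2.
\]
Since $P_0$ does not depend on $F$, the average of the right side over $F$ is at most $1/12$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(P_F,P_{-F})$ is at most $2/\sqrt{24}<1/2$. For every $g\in\G$, the regrets under $F$ and $-F$ are nonnegative and sum to $\osc F$. The two expected regrets therefore sum to at least $\varepsilon(1-\mathrm{TV}(P_F,P_{-F}))$. Averaging over $F$ and the sign proves the claim.
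\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Let $d_i$ be $K_g(\omega_i)Y_{t_i}$ minus its mean given the history before $\omega_i$ is drawn. By Assumption \ref{a:fade}, that mean is within $\delta+L\sqrt V/T$ of $\W_{t_i}(g)+c_{\W_{t_i}}$. The $d_i$ are martingale differences with conditional variances at most $V$, and $\|d_i\|_\rho\le2U$. The martingale Rosenthal inequality (Pinelis, 1994, Theorem 4.1) gives, for $\rho\ge2$ and an absolute constant $C$,
\[
\Big\|\sum_id_i\Big\|_\rho\le C\Big(\sqrt{\rho nV}+\rho\big\|\max_i|d_i|\big\|_\rho\Big).
\]
Taking maxima over $i$ and $g$ costs at most the factors $n^{1/\rho}$ and $|\N|^{1/\rho}$, both below $3$. Let $\bar\W$ and $\bar c$ be the averages of $\W_{t_i}$ and $c_{\W_{t_i}}$, and let $\Delta=\max_{\N}|\widehat\W-\bar\W-\bar c|$. Then $\E\Delta\le C_L(\delta+\sqrt{\rho V/n}+\rho U/n)$. Since $\bar\W$ is $L$-Lipschitz, $\bar\W(g^*)-\bar\W(\hat g)\le L\eta+2\Delta$. Assumption \ref{a:inv} completes the proof.
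\end{proof}

\subsection{Proof of Lemma \ref{lem:gamma}}\label{app:gamma}

(i) Let $S$ be the matrix whose rows are the rules and whose columns are the cells they generate. We use the identity $\gamma_2(S)=\max_{P,Q}\|P^{1/2}SQ^{1/2}\|_{tr}$, where $P$ and $Q$ are diagonal matrices of probability weights (Lee, Shraibman and \v{S}palek, 2008).

Fix $P$ and $Q$. For $j\ge0$, take a $2^{-j}$-net of the rows in $L_1(Q)$ with $N_j\lesssim\min\{M,2^{mj}\}$ elements. For large $j$ it represents every row exactly, up to $Q$-null columns. Link each element of the $j$-th net to a nearest element of the previous one. This writes $S=\sum_jS_j$ on the support of $Q$. The matrix $S_j$ has at most $N_j$ distinct rows, each with entries in $\{0,\pm1\}$ and squared $L_2(Q)$ norm at most $2^{1-j}$. The trace norm is at most the square root of the rank times the Frobenius norm. Hence
\[
\gamma_2(S)\lesssim\sum_{j\ge0}\big(2^{-j}\min\{M,2^{mj}\}\big)^{1/2},
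\]
which has the stated order. Applying this to an $\varepsilon$-net gives $q\le m-1$.

(ii) In each coordinate, the thresholds in use cut the line into at most $mM+1$ intervals. Group these dyadically into $h=1+\lceil\log_2(mM+1)\rceil$ levels. Each side of a split is a disjoint union of at most $h$ groups, and each state belongs to at most $dh$ groups. Indicator vectors of groups show that a matrix whose rows are split indicators, or the constants $0$ and $1$, has $\gamma_2\le\sqrt d\,h$. Tensor products of factorizations show that $\gamma_2$ is submultiplicative under entrywise products. A tree is a sum of at most $m+1$ products of at most $m$ split indicators, so $\gamma_2\le(m+1)(\sqrt d\,h)^m$. \qed

\subsection{Proof of Theorem \ref{thm:lin}}\label{app:lin}

\paragraph{Upper bound.} Choose $\varepsilon$, $b$ and $(a_g)$ with $\|g-a_g\cdot b\|\le\varepsilon$ and $\varepsilon+\bar a/\sqrt T\le2\Gamma_T$, where $\bar a=\sup_g|a_g|$. Use \eqref{eq:sign} with a $1/T$-net $\N$. We have $\E K_g=0$ and $\E[(a\cdot G)\operatorname{sign}(b\cdot G)]=\sqrt{2/\pi}\,a\cdot b$ for unit $b$. Thus $\E[K_gF(e)]=\mu(\phi\,a_g\cdot b)$, which is within $L\varepsilon$ of $F(g)-F(0)$. Lemma \ref{lem:upper} applies with $V\lesssim\bar a^2$, $U\lesssim\bar a\sqrt\rho$, $\rho\lesssim\log T$ and $n\gtrsim T/\log T$.

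\paragraph{Lower bound.} Let $\N$ be a finite $\eta$-net. Let $S$ be its matrix, with columns indexed by the cells $x$ of mass $\mu_x>0$. Put
\[
\Gamma'=\min_{S'}\Big\{\max_g\|S_g-S'_g\|+\gamma_2(S')/\sqrt T\Big\}\ \ge\ \Gamma_T-\eta.
\]
As a function of $S$, this is the infimal convolution of two norms. Its dual norm is the maximum of their duals. So there is a matrix $\Lambda$ with
\begin{equation}\label{eq:dual}
\langle\Lambda,S\rangle=\Gamma',\qquad\sum_g\max_x\frac{|\Lambda_{gx}|}{\mu_x}\le1,\qquad
\langle\Lambda,S'\rangle\le\frac{\gamma_2(S')}{\sqrt T}\ \text{ for all }S'.
\end{equation}

Let $\nu$ be a distribution on sign vectors $s=(s_x)$, and regard each coordinate $s_x$ as a unit vector in $L_2(\nu)$. Taking $S'_{gx}=\E_\nu[a_gs_x]$ in \eqref{eq:dual} and maximizing over unit vectors $a_g$ gives $\sum_g(\E_\nu(\Lambda_g\cdot s)^2)^{1/2}\le T^{-1/2}$. For $c_g\ge0$, the infimum of $\sum_gc_g/P_g$ over positive probability vectors is $(\sum_g\sqrt{c_g})^2$. The function $\sum_g\E_\nu(\Lambda_g\cdot s)^2/P_g$ is convex in $P$ and linear in $\nu$, and $\nu$ ranges over a compact simplex. The minimax theorem therefore gives a positive probability vector $P'$ with
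\[
\sum_g(\Lambda_g\cdot s)^2/P'_g\le2/T
\]
for all sign vectors. By convexity this holds whenever all $|s_x|\le1$.

By \eqref{eq:dual} there is also a probability vector with $P''_g\ge\max_x|\Lambda_{gx}|/\mu_x$. Draw $g$ from $P=(P'+P'')/2$. Set $\phi=\Lambda_{gx}/(2P_g\mu_x)$ on cell $x$, and $F_0(e)=\mu(\phi e)$. Then $|\phi|\le1$. Applying the last display to the cell averages of $e$ gives $\E F_0(e)^2\le1/T$ for every $e\in\mathcal E$. Since $0\in\G$, we also have $\E\osc F_0\ge\E F_0(g)=\Gamma'/2$.

Let $p_\varepsilon=\Pr(\osc F_0\ge\varepsilon)$. Let $\varepsilon_*$ maximize $\varepsilon\sqrt{p_\varepsilon}$, and call the maximum $z$. Then
\[
\Gamma'/2\le\E\osc F_0\le\int_0^\infty\min\{1,z^2/\varepsilon^2\}\,d\varepsilon=2z.
\]
Condition on $\osc F_0\ge\varepsilon_*$ and put $F=\sqrt{p_{\varepsilon_*}/8}\,F_0$. This $F$ satisfies Lemma \ref{lem:lower} with $\varepsilon=z/\sqrt8$. Hence $\R_T(\lin)\ge\Gamma'/(16\sqrt8)\ge\Gamma'/46$. Let $\eta\to0$. \qed

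\subsection{Proof of Lemma \ref{lem:probe}, and a preliminary lemma}\label{app:probe}

\begin{proof}[Proof of Lemma \ref{lem:probe}]
The case $l=0$ is exact. For $l\ge1$, feature maps take finitely many values, so all derivatives below are taken in a finite-dimensional space. Fix $r$ and let $\tilde h_s=\Phi'(b_s\cdot G_s)h_s$. The derivative of $e$ with respect to $G_s$ in direction $a_s$ is $(\tau_r/l)\tilde h_s$, which depends on no other $G_{s'}$. Gaussian integration by parts, once in each $G_s$, gives
\[
\E\Big[F(\bar g+\tau_r\xi)\prod_s(a_s\cdot G_s)\Big]=(\tau_r/l)^l\,Q(\tau_r),\qquad
Q(t)=\E\,D^lF(\bar g+t\xi)[\tilde h_1,\dots,\tilde h_l].
\]
We have $\|\xi\|\le\mu(A)$ and $\|\tilde h_s\|\le\|h_s\|$. By Taylor's theorem, $Q$ differs on $[0,\tau]$ by at most $L(\tau\mu(A))^{\alpha-l}\prod_s\|h_s\|$ from a polynomial of degree at most $k-l$ with constant term $Q(0)$. Every polynomial $P$ of degree at most $k$ satisfies
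\[
\sum_{r=1}^{k+1}(-1)^{r-1}\binom{k+1}rP(\tau_r)=P(0).
\]
Thus $\E[KF(e)]=(2\sqrt\pi)^lQ(0)$ up to the stated error. Finally, the $\tilde h_s$ are independent, and $\E\tilde h_s=h_s/(2\sqrt\pi)$ because $|b_s(x)|=1$. Multilinearity gives $(2\sqrt\pi)^lQ(0)=D^lF(\bar g)[h_1,\dots,h_l]$.
\end{proof}

The next lemma combines probes into a design.

\begin{lemma}\label{lem:mix}
Fix $\lambda\ge0$ and let $J=\lceil(\log_2T)/(2+\lambda)\rceil$. Let $\N$ be a $C2^{-J}$-net with $\log|\N|\lesssim J$. Let $\mathcal S$ be a set of at most $CJ^C$ types, where type $\sigma$ consists of $N_\sigma$ probes. Suppose that each $g\in\N$ is assigned, for each type, one of its probes, vectors $a_s$, and a coefficient $c_{g\sigma}\in[0,1]$, such that:

(a) for all $F\in\F_\alpha$, the sum over types of $c_{g\sigma}\E[KF(e)]$ is within $CJ^C2^{-J}$ of $F(g)$;

(b) $N_\sigma\max\{1,\tau^{-2l}\prod_s|a_s|^2\}\lesssim J^C2^{\lambda J}$.

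\noindent Then \eqref{eq:ewm} attains expected regret $\lesssim(\log T)^CT^{-1/(2+\lambda)}$.
\end{lemma}

\begin{proof}
Draw a type uniformly, draw one of its probes uniformly, and run that probe. Put $K_g=|\mathcal S|N_\sigma c_{g\sigma}K$ if it is the probe assigned to $g$, and $K_g=0$ otherwise. Condition (a) bounds the bias. By (b) and the moments of products of independent normal variables, $\E K_g^2\lesssim J^C2^{\lambda J}$ and $\|K_g\|_\rho\lesssim\rho^{k/2}J^C2^{\lambda J}$. Since $\rho\lesssim J$ and $2^{\lambda J}/n\lesssim J2^{-2J}$, Lemma \ref{lem:upper} gives regret $\lesssim J^C2^{-J}$.
\end{proof}

For a list $\bj=(j_1,\dots,j_l)$, write $|\bj|=\sum_sj_s$ and $h_\bj=(h_{j_1},\dots,h_{j_l})$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

(i) Let $\ell=\lfloor\sqrt\alpha\rfloor$, so that $\sqrt\alpha/2<\ell\le\alpha/2\le k$. Choose $q'>q$ so close to $q$ that
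\[
\lambda:=q'+\frac v\ell+\frac{2\ell}{\alpha-\ell}<q+\frac{2v+4}{\sqrt\alpha}.
\]
Take $J$ as in Lemma \ref{lem:mix}, put $i=\lceil J/\ell\rceil$, and let $\N$ be a $2^{-J}$-net of size $\lesssim2^{vJ}$. Assign to each $g\in\N$ a nearest element $\bar g$ of a $2^{-i}$-net of size $\lesssim2^{vi}$.

By the definition of $q$, for each $j\ge0$ there are functions $g^{(j)}=a_g^{(j)}\cdot b^{(j)}$ with $\|g-g^{(j)}\|\le2^{-j}$ and $|a_g^{(j)}|^2\lesssim2^{q'j}$. Set
\[
h_i=g^{(i)}-\bar g,\qquad h_j=g^{(j)}-g^{(j-1)}\quad(i<j\le J).
\]
Then $\|h_j\|\le3\cdot2^{-j}$, and $\sum_jh_j$ is within $2^{-J}$ of $g-\bar g$. The rule $\bar g$ is a coordinate of the feature map $(\bar g,1-\bar g)$. Concatenating two feature maps and dividing by $\sqrt2$ therefore writes $h_j=a\cdot b$ with $|a|^2\lesssim2^{q'j}$, where $b$ depends only on $j$ and $\bar g$.

Expand $F(g)$ around $\bar g$ to order $\ell-1$. The remainder is at most $L2^{-i\ell}\le L2^{-J}$. Replace $g-\bar g$ by $\sum_jh_j$ in the Taylor polynomial, at cost $O(2^{-J})$, and expand by multilinearity. Each term with $|\bj|>J$ is $O(2^{-J})$. Hence
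\[
F(g)=\sum_{l<\ell}\frac1{l!}\sum_{\bj\in\{i,\dots,J\}^l,\ |\bj|\le J}D^lF(\bar g)[h_\bj]+O(J^\ell2^{-J}).
\]

Let the types be the lists $\bj$ in this sum, including the empty list. Each type has one probe for each base $\bar g$, with the feature maps above, $A=\mathcal X$, and $\tau=2^{-J/(\alpha-\ell)}$. By Lemma \ref{lem:probe}, each term is estimated with bias $\lesssim\tau^{\alpha-l}\le2^{-J}$. This gives (a). Condition (b) follows from
\[
2^{vi}\,\tau^{-2l}\,2^{q'|\bj|}\lesssim2^{\lambda J}.
\]
Lemma \ref{lem:mix} applies, and the strict inequality for $\lambda$ absorbs the logarithms.

(ii) Since $\gamma$ is nonincreasing, $\Gamma_T\ge\min\{\varepsilon,\gamma(\varepsilon)/\sqrt T\}$ for every $\varepsilon$. Let $-1<q''<q$. There are arbitrarily small $\varepsilon$ with $\gamma(\varepsilon)^2\ge\varepsilon^{-q''}$. For $T=\lfloor\varepsilon^{-2-q''}\rfloor$ this gives $\Gamma_T\ge\varepsilon\ge(T+1)^{-1/(2+q'')}$. Apply Theorem \ref{thm:lin} with $q''$ close to $q$. \qed

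\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\paragraph{Upper bound.} Let $\lambda=m\max\{p,1/\alpha\}$ and take $J$ as in Lemma \ref{lem:mix}. We treat one family. For a finite union, add the family to the type and give each rule coefficient zero on the types of other families.

Let $\N$ consist of the rules at the lower corners of the dyadic cubes of side $2^{-J}$. For $g\in\N$, let $g_j$ be the rule at the lower corner of its ancestor cube of side $2^{-j}$, and put $h_j=g_j-g_{j-1}$. Then $g_J=g$ and $\|h_j\|\lesssim2^{-j}$. For $0\le i\le J$ and a nonincreasing list $\bj$ of $l\le k$ indices in $\{i+1,\dots,J\}$, define
\[
S(i,\bj)=D^lF(g_i)[h_\bj],\qquad w(i,\bj)=(\alpha-l)i+|\bj|.
\]
For $i\ge1$, Taylor's theorem gives
\begin{equation}\label{eq:step}
S(i,\bj)=\sum_{u=0}^{k-l}\frac1{u!}S(i-1,\bj_u)+O(2^{-w(i,\bj)}),
\end{equation}
where $\bj_u$ is $\bj$ followed by $u$ copies of $i$. Moreover,
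\[
w(i-1,\bj_u)=w(i,\bj)-(\alpha-l-u)\ge w(i,\bj)-\alpha.
\]

Start from $F(g)=S(J,\emptyset)$, for which $w=\alpha J\ge J$, and treat each term as follows. If $w<J+\alpha$, keep it. If $w\ge J+\alpha$ and $i\ge1$, replace it using \eqref{eq:step}. If $w\ge J+\alpha$ and $i=0$, discard it, since its size is $O(2^{-|\bj|})=O(2^{-w})$. Every term encountered has $w\ge J$. Each pair $(i,\bj)$ arises at most once, because $\bj$ records the earlier choices of $u$, and there are $O(J^{k+1})$ pairs. We obtain
\[
F(g)=\sum_{(i,\bj)\in\mathcal S}c_{i\bj}\,S(i,\bj)+O(J^{k+1}2^{-J}),\qquad J\le w(i,\bj)<J+\alpha,
\]
where $\mathcal S$ and the coefficients $c_{i\bj}\in[0,1]$ depend on neither $F$ nor $g$.

Type $(i,\bj)$ has one probe for each of the $2^{mi}$ cubes of side $2^{-i}$. Its base is the corner rule $g_i$, its set $A$ is the disagreement set of the cube, and $\tau=1$. Its feature map $b_s$ is an optimal exact factorization of the $2^{m(j_s-i)}$ level-$j_s$ corner rules in the cube. Both $g_{j_s}$ and $g_{j_s-1}$ are among these rules. Hence $h_{j_s}=a_s\cdot b_s$ vanishes outside $A$, and $|a_s|^2\lesssim J^C2^{mp(j_s-i)}$.

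Since $\mu(A)\lesssim2^{-i}$, Lemma \ref{lem:probe} bounds the bias of each term by $C2^{-w}\le C2^{-J}$. This gives (a). For (b), note that $\sum_s(j_s-i)=w-\alpha i\ge0$, so
\[
mi+mp\sum_s(j_s-i)=m\Big[\frac1\alpha\,\alpha i+p(w-\alpha i)\Big]\le\lambda w\le\lambda(J+\alpha).
\]
Lemma \ref{lem:mix} gives the upper bound.

\paragraph{Lower bound.} The term $\Gamma_T$ follows from Theorem \ref{thm:lin}. Fix a smooth nonincreasing function $B$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$. For a binary rule $g$, the distance $\|e-g\|=\mu(g+(1-2g)e)$ is affine in $e\in\mathcal E$, with slope bounded by one. For a small $c=c(\alpha)$ and all $\delta\le1$, it follows that
\begin{equation}\label{eq:bump}
F_g(e)=c\,\delta^\alpha B(\|e-g\|/\delta)
\end{equation}
belongs to $\F_\alpha$ and is bounded by $1/2$. It is the investment rate of firms with heterogeneous costs whose project pays off when $W_{t+1}=g(X_{t+1})$.

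Draw $g$ uniformly from a $\delta$-separated set of $N\gtrsim\delta^{-m}$ rules. At any $e$, at most one $F_g$ is nonzero. Thus $\E F_g(e)^2\lesssim\delta^{2\alpha+m}$, while $\osc F_g=c\delta^\alpha$. Apply Lemma \ref{lem:lower} with $\delta$ a small multiple of $T^{-1/(2\alpha+m)}$. \qed

\subsection{Proof of Proposition \ref{prop:restrict}}\label{app:restrict}

Each part follows from Lemma \ref{lem:lower}.

(i) Take $g\in\G$ outside the span, and let $\phi$ be its $L_2(\mu)$ residual from the span. This function is bounded. For small $c$, $F(e)=c\mu(\phi e)$ vanishes on all feasible announcements, and $F(g)-F(0)=c\mu(\phi^2)>0$.

(ii) Take $g\in\G$ with $\|g\|>0$, and use \eqref{eq:bump} with $\delta=\min\{\kappa,\|g\|\}$. Every feasible announcement has $\|e-g\|\ge\kappa$, so $F_g(e)=0$. But $F_g(g)-F_g(0)=c\delta^\alpha$.

(iii) Let $\theta$ be uniform on $[1/4,3/4]$ and $\varepsilon\le1/4$. Put $F(e)=\mu(\phi e)$ with $\phi(x)=\frac12\operatorname{sign}(x_1-\theta)\mathbf 1\{|x_1-\theta|\le\varepsilon\}$. Then $\osc F\ge\varepsilon/2$. A quadrant rule has $|F(g)|\le\varepsilon$, and $F(g)=0$ unless its first threshold is within $\varepsilon$ of $\theta$. Hence $\E F(g)^2\le4\varepsilon^3$. Take $\varepsilon=T^{-1/3}/4$. \qed

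\subsection{Proof of Theorem \ref{thm:app}}\label{app:app}

(i) Fixing the shape, split coordinates and leaf labels leaves a family indexed by $m$ thresholds. Rules in a cube of side $\delta$ agree outside $m$ slabs of width $\delta$. With Lemma \ref{lem:gamma}(ii), Assumption \ref{a:class} holds with $p=0$.

For the packing condition, quadrants $\{x\le\theta\}$ with $\theta\in[1/2,1]^d$ are at distance at least $2^{1-d}\max_j|\theta_j-\theta'_j|$. For trees, place the $j$-th split on the first coordinate in $((j-1)/m,j/m)$ and alternate the labels. The distance is then $\sum_j|\theta_j-\theta_j'|$. Finally, $T^{-1/2}\lesssim\Gamma_T\lesssim(\log T)^mT^{-1/2}$. Theorems \ref{thm:lin} and \ref{thm:finite} give the claims.

(ii) Normalize the largest slope coefficient to $\pm1$ and restrict the intercept to $[-d-1,d+1]$. This covers the class by $2d$ families indexed by boxes in $\mathbb R^d$. Each family consists of nonnegativity sets of a $d$-dimensional affine space of functions, so its VC dimension is at most $d$ (Wenocur and Dudley, 1981). Rules in a parameter cube of side $\delta$ agree outside a slab of width $O(\delta)$. By Lemma \ref{lem:gamma}(i), Assumption \ref{a:class} holds with $m=d$ and $p=1-1/d$, and $\gamma(\varepsilon)^2\lesssim\varepsilon^{-(d-1)}$. This gives the upper bounds and $q\le d-1$. For the subclass with $\beta_d=1$, choose one of its rules from each finest cube that contains one, and give it the weights of that cube's corner. This adds $O(2^{-J})$ to the bias.

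The lower bounds use only the subclass. Write $x=(x',x_d)$ and consider
\[
g_\theta(x)=\mathbf 1\{x_d\ge\theta_0+\theta'\cdot x'\},\qquad|\theta_0-\tfrac12|\le\tfrac18,\quad\max_j|\theta'_j|\le\tfrac1{8d}.
\]
The boundaries lie in $1/4\le x_d\le3/4$. The distance between two such rules is the $L_1$ distance between their boundary functions, which is a norm of the parameter difference. The packing condition therefore holds with $m=d$.

It remains to prove the bound $T^{-1/(d+1)}$. Choose a smooth $\zeta$ supported in $[-1,1]$ with $\zeta^{(d-1)}(0)\ne0$, scaled so that $\chi=\zeta^{(d)}$ satisfies $|\chi|\le1/2$. For $\varepsilon\le1/4$ and $\theta\in\mathbb R^d$, define the linear response
\[
F_\theta(e)=\int_{[0,1]^d}e(x)\,\chi\Big(\frac{x_d-\theta_0-\theta'\cdot x'}{\varepsilon}\Big)dx.
\]
For $\theta$ in the box above, $|F_\theta(g_\theta)|=\varepsilon|\zeta^{(d-1)}(0)|$ and $F_\theta(0)=0$. So $\osc F_\theta\ge c\varepsilon$.

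Extend $e$ by zero outside the cube, and let hats denote Fourier transforms. The transform of $F_\theta(e)$ in $\theta_0$, at frequency $u$, has modulus $\varepsilon|\hat\chi(\varepsilon u)|\,|\hat e(-u\theta',u)|$. Plancherel's theorem and the substitution $y=-u\theta'$ give
\[
\int_{\mathbb R^d}F_\theta(e)^2\,d\theta
=\frac1{2\pi}\iint\frac{\varepsilon^2|\hat\chi(\varepsilon u)|^2}{|u|^{d-1}}\,|\hat e(y,u)|^2\,dy\,du
\le(2\pi)^{d-1}\varepsilon^{d+1}\sup_{s\ne0}\frac{|\hat\chi(s)|^2}{|s|^{d-1}},
\]
where we used $\mu(e^2)\le1$. The supremum is finite because $|\hat\chi(s)|=|s|^d|\hat\zeta(s)|$ and $\hat\zeta$ decays rapidly. For $\theta$ uniform on the box, it follows that $\E F_\theta(e)^2\lesssim\varepsilon^{d+1}$ for every $e\in\mathcal E$. Lemma \ref{lem:lower}, with $\varepsilon$ a small multiple of $T^{-1/(d+1)}$, gives $\R_T(\alpha)\ge\R_T(\lin)\gtrsim T^{-1/(d+1)}$.

If $q<d-1$, Theorem \ref{thm:lin} would give a polynomially smaller regret, so $q=d-1$. By Lemma \ref{lem:gamma}(i), the subclass then has VC dimension exactly $d$. \qed

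\end{document}
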